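# Cure as Ridge Regression: A Short Proof and a Correction of the DISC Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Discover and Cure (DISC) reduces spurious correlations by mixing images of spurious concepts into the classes that lack them. Its main theorem (Wu et al., 2023) asserts that, in a Gaussian mixture model, DISC converges exponentially fast and has lower test error than empirical risk minimization (ERM). We show that the second assertion is false as stated, so it has no proof at full strength. In an example with two spurious concepts, ERM has error 17.0% and DISC has error 17.9%. We give a short proof of a corrected theorem: DISC converges exponentially fast, and one explicit inequality decides whether it beats ERM, apart from ties. The proof rests on a single identity, which writes the mixup loss as a ridge regression whose penalty is the test variance of the classifier.

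## 1. Introduction

A classifier that sees cats mostly on beds may learn to detect beds. DISC responds by mixing bed images into the dog class. Theorem 1 of Wu et al. (2023) claims that this improves on ERM under three assumptions on the data.

However, none of these assumptions limits how much is mixed in. If beds are rare among cats, the intervention turns "bed" into evidence for "dog". The new correlation can be stronger than the old one.

In this work, we compute the trade-off exactly. After dividing out the mixing weight, ERM and DISC solve ridge regressions of the same form. Both learn the same direction on the causal concepts, so only the relative size of their spurious weights matters. There is no need to expand gradients along the trajectory or to solve the two problems separately. Our **contributions** are:

- We give a short proof of convergence and of a sharp criterion for DISC to beat ERM (Theorem 1).
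- We evaluate the criterion for a natural family of designs. This gives an explicit range in which the original claim holds, and a counterexample to the claim in general (Corollary 1).
- We show that a one-line change to the algorithm, with strong enough mixing, restores the claim for every design (Corollary 2).
- We obtain a guarantee and a counterexample when sensitivities are recomputed during training, whereas the original proof treats them as constant (Theorem 2).

## 2. Related Work

**Guarantees for Curing Spurious Bias.** The only earlier argument for the DISC guarantee that we know is Appendix B of Wu et al. (2023). We take from it the model and the plan of combining strong convexity with a Gaussian error formula. Yao et al. (2022) analyze selective mixup in a linear setting. Gao et al. (2023) prove that randomizing spurious features improves out-of-domain risk, which is the idea behind Corollary 2.

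**Augmentation as Regularization.** That input noise acts as a ridge penalty is classical (Bishop, 1995). Lin et al. (2022) develop this view for general augmentations, and Carratino et al. (2022) study the regularization induced by mixup (H. Zhang et al., 2018). Shifting the parameters of the Beta law appears in Shimada et al. (2019) and L. Zhang et al. (2021). The latter also divide the mixed input by the mixing weight. We apply these known devices to DISC.

## 3. Method

We fix the model in Section 3.1 and the algorithm in Section 3.2. Appendix A lists the notation.

### 3.1 Problem Formulation

The training set has $n$ independent samples. Each belongs to a cluster $(y,i)$, uniform on $\{\pm1\}\times[k]$, where $y$ is the label and $i$ is the environment. Its features are

$$x=(y\mu+\epsilon_{inv},\ \gamma+\epsilon_{spu})\in\mathbb R^{p_1}\times\mathbb R^{p_2},\qquad \gamma=\gamma_y^{(i)}\in\{0,1\}^{p_2},$$

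with independent noises $\epsilon_{inv}\sim N(0,\Sigma_1)$ and $\epsilon_{spu}\sim N(0,I)$. We call the family $(\gamma_y^{(i)})$ the *design*. At test time, $\gamma=0$.

For $w=(a,b)$, let $\mathrm{Err}(w)$ be the test error of $\mathrm{sgn}(w^\top x)$. ERM minimizes $\hat{\mathbb E}(y-w^\top x)^2$, where $\hat{\mathbb E}$ averages over the training set.

### 3.2 DISC at the Concept Level

We use the conventions of the original proof. The clusters are known, and the image of concept $j$ is the basis vector $e_j$. Minibatch gradients are replaced by their means, and the two class updates are combined.

**Step 1 (Discover).** Define the negative cluster gradients and the sensitivities

$$M_{y,i}(w)=\hat{\mathbb E}[x(y-w^\top x)\mid y,i],\qquad S_j^{(y)}(w)=\mathrm{Var}_i\,M_{y,i}(w)_j .$$

Each of the $p_1+p_2$ concepts $j$ is assigned to the class $y$ maximizing $\sum_i yM_{y,i}(0)_j$. The law $P^{(y)}(w)$ samples the concepts assigned to $y$ in proportion to $S_j^{(y)}(w)$, and is arbitrary if these all vanish.

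**Step 2 (Cure).** For a sample of class $y$, draw a concept image $u\sim P^{(-y)}$ and an independent $\lambda\sim\mathrm{Beta}(\beta_1,\beta_2)$. Take a gradient step on

$$\hat{\mathbb E}\,\mathbb E_{\lambda,u}\big(y-w^\top(\lambda x+(1-\lambda)u)\big)^2. \tag{1}$$

The original proof sets the spurious sensitivities to $\mathrm{Var}_i\,\gamma_{y,j}^{(i)}$ at every iteration. This is their population value at $w=0$. Accordingly, *DISC* below uses $P=P(0)$ throughout, while *adaptive DISC* uses $P(w)$ at the current iterate.

## 4. Theoretical Analysis

**General Assumptions.** The assumptions of Wu et al. are:

- **(A1)** The sets $A_y=\bigcup_i\mathrm{supp}(\gamma_y^{(i)})$ partition $[p_2]$, and $\mathrm{Var}_i\,\gamma_{y,j}^{(i)}>K_0>0$ for $j\in A_y$.
- **(A2)** $\|\mu\|_\infty\to0$ as $p_1\to\infty$, and $K_1I\preceq\Sigma_1\preceq K_2I$ for constants $K_1,K_2>0$.
- **(A3)** $p_1/n\to0$, and $p_2$ is fixed.

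As $n,p_1\to\infty$, we hold fixed the design, the Beta parameters, and the signal strength $s=\mu^\top\Sigma_1^{-1}\mu>0$. The learning rate is a sufficiently small constant.

**The criterion.** Let $T=(1-\lambda')/\lambda'$ for an independent $\lambda'\sim\mathrm{Beta}(\beta_1+2,\beta_2)$. Its mean and variance are

$$t=\frac{\beta_2}{\beta_1+1},\qquad \tau=\frac{t(1+t)}{\beta_1}.$$

Let $P_*^{(y)}$ be the law on $A_y$ proportional to $\mathrm{Var}_i\,\gamma_{y,j}^{(i)}$. With $u\sim P_*^{(-y)}$ viewed in $\mathbb R^{p_2}$, put

$$h=y(\gamma+Tu),\quad d=\mathbb E[y\gamma],\quad q=-\mathbb E[yu],\quad m=\mathbb Eh=d-tq,\quad C=I+\mathrm{Cov}(h).$$

Define $\kappa\in\mathbb R$ and $b_*\in\mathbb R^{p_2}$ by

$$(1+s)\kappa+m^\top b_*=1+t,\qquad Cb_*=\kappa m-\tau q. \tag{2}$$

The solution is unique, since eliminating $b_*$ leaves $\kappa$ with coefficient $1+s+m^\top C^{-1}m>0$. Finally, let $C_0=I+\mathrm{Cov}(y\gamma)$ and $\theta_0=C_0^{-1}d$. By (A1), $\theta_0\neq0$.

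**Theorem 1.** *Assume (A1)–(A3). With probability $1-o(1)$, DISC converges exponentially fast, at a rate independent of $n$. If*

$$\|b_*\|<\kappa\|\theta_0\|, \tag{$\star$}$$

*then $\mathrm{Err}(\hat w_{\rm DISC})<\mathrm{Err}(\hat w_{\rm ERM})$ with probability $1-o(1)$. If $(\star)$ is strictly reversed, so is this conclusion.*

The proof is in Appendix B. The last sentence shows that $(\star)$ cannot be weakened, except possibly at equality.

Call a design *regular* if:

- $|A_1|=|A_{-1}|$;
- all spurious concepts occur in equally many clusters;
- all nonzero $\gamma_y^{(i)}$ have the same number $N$ of ones.

Write $\eta=t/\beta_1$, and call $\rho=t+\eta(1+s)$ the *dose*.

**Corollary 1.** *For a regular design, let $\nu=\mathbb E\|\gamma\|_1$ and $D=p_2+\nu(N-\nu)$. Then $\kappa>0$ and*

$$\frac{\|b_*\|}{\kappa}=\frac{\sqrt{p_2}\,|\nu-\rho|}{D+\eta(1+\nu)},\qquad \|\theta_0\|=\frac{\sqrt{p_2}\,\nu}{D}.$$

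*Hence, with probability $1-o(1)$, DISC beats ERM whenever $\rho\le2\nu$. For any given $\beta_1,\beta_2$, it loses to ERM once $s$ is large enough.*

**A counterexample to the original statement.** Take $\Sigma_1=I$ and $\mu=p_1^{-1/2}(1,\dots,1)$, so that $s=1$. Take $k=p_2=2$ and

$$\gamma_1^{(1)}=e_1,\qquad\gamma_{-1}^{(1)}=e_2,\qquad\gamma_{\pm1}^{(2)}=0.$$

Use $\beta_1=\beta_2=2$, as in the experiments of Wu et al. Assumptions (A1)–(A3) hold whenever $p_1/n\to0$. Here $\nu=\frac12$, $D=\frac94$, $\eta=\frac13$ and $\rho=\frac43$, so

$$\|b_*\|/\kappa=\tfrac{10}{33}\sqrt2\ >\ \tfrac29\sqrt2=\|\theta_0\|.$$

By Equation (4) below, the errors converge in probability to $\Phi(-33/\sqrt{1289})\approx0.179$ for DISC and $\Phi(-9/\sqrt{89})\approx0.170$ for ERM. Each class has just one spurious concept, so every discovery rule that selects the right concepts gives this outcome.

**Where the original argument fails.** It derives $\|\hat\gamma_{\rm DISC}\|<\|\hat\gamma_{\rm ERM}\|$ from the claim that the averages $\tilde\gamma_y=\frac1k\sum_i\gamma_y^{(i)}$ have entries in $\{0,1\}$. This claim contradicts the variance condition in (A1).

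The inequality also fails for that proof's own formulas, which model mixup as a shift of the class means. With one concept per class, of frequency $f$ and shift $c$, they give

$$\hat\gamma_{\rm ERM}=\frac{f}{1+f^2}(1,-1),\qquad\hat\gamma_{\rm DISC}=\frac{f-c}{1+(f-c)^2}(1,-1).$$

The second vector is longer when $f=1/5$ and $c=1/2$.

**A repair for every design.** Let *pooled DISC* draw $u$ from $\frac12(P^{(1)}+P^{(-1)})$ regardless of the label. This deletes the restriction $Y_i\ne y$ from line 6 of the original Algorithm 1.

**Corollary 2.** *Assume (A1)–(A3), and choose $\beta_2/\beta_1\ge2p_2^2/K_0$. With probability $1-o(1)$, pooled DISC converges exponentially fast and beats ERM.*

Recomputing the sensitivities does not rescue the unconditional claim.

**Theorem 2.**

*(a) Assume (A1)–(A3), and let $\rho$ be below a positive threshold depending only on the design, $s$, $K_1$ and $K_2$. With probability $1-o(1)$, adaptive DISC converges exponentially fast, and it beats ERM if the design is regular.*

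*(b) For every $\beta_1,\beta_2$, there is an instance satisfying (A1)–(A3) on which, with probability $1-o(1)$, adaptive DISC does not converge to a classifier as good as ERM.*

The corollaries are proved in Appendix C, and Theorem 2 in Appendix D.

## 5. Conclusion and Discussions

One ridge identity gives the strong convexity of the DISC objective, its minimizer, and its test error. It shows that the benefit of the cure depends on the dose.

**Limitations.** Theorem 1 corrects the published statement and does not prove it as printed. We do not treat equality in $(\star)$, or signal strengths tending to $0$ or $\infty$. Like the original proof, we do not analyze clustering errors, minibatch fluctuations, or reassignment of concepts between classes during training. Our results do not bear on the experiments of Wu et al.

**Future Works.** It remains to determine when adaptive DISC converges at large doses, and which irregular designs admit a winning choice of $\beta_1,\beta_2$.

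## A. Notation Table

| Notation | Meaning |
|---|---|
| $w=(a,b)$ | Causal and spurious weights |
| $P$, $u$ | A pair of sampling laws, and a sampled concept image |
| $T,\ t,\ \tau$ | Mixing ratio, with its mean and variance |
| $d,\ q$ | Class imbalance of the concepts, and direction of the cure |
| $b_*/\kappa,\ \theta_0$ | Rescaled spurious weights of DISC and ERM |
| $\Phi$ | Standard normal distribution function |
| $o_P(1)$ | A quantity tending to zero in probability |

Unmarked norms are Euclidean norms for vectors and operator norms for matrices.

## B. Theoretical Analysis

**Theorem (Restatement of Theorem 1).** *Under (A1)–(A3), with probability $1-o(1)$, DISC converges exponentially fast. Its test error is smaller than ERM's if $\|b_*\|<\kappa\|\theta_0\|$, and larger if $\|b_*\|>\kappa\|\theta_0\|$.*

**Clarification on the assumptions.**

- The variance bound in (A1) concerns the class that owns the concept, since the variance in the other class is zero. Both sets $A_y$ are nonempty, so that $P_*$ is defined.
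- Some condition on the signal is necessary, since both errors equal $1/2$ when $\mu=0$.
- The condition on $\|\mu\|_\infty$ is needed only for Theorem 2.

*Proof.* **Step 1 (The ridge identity).** With $T=(1-\lambda)/\lambda$, the integrand of (1) is

$$\lambda^2\big(1+T-yw^\top(x+Tu)\big)^2.$$

The factor $\lambda^2$ turns $\mathrm{Beta}(\beta_1,\beta_2)$ into $\mathrm{Beta}(\beta_1+2,\beta_2)$, up to a constant that we absorb into the learning rate. The population objective is therefore

$$L_P(w)=\mathbb E\big(1+T-yw^\top(x+Tu)\big)^2.$$

ERM is the case $T\equiv0$. For $P=P_*$, integrating out the noise gives

$$L_P(a,b)=\mathbb ER^2+a^\top\Sigma_1a+\|b\|^2,\qquad R=1+T-a^\top\mu-b^\top h. \tag{3}$$

At the minimizer $w_P$, put $\kappa=\mathbb ER$. Setting the derivatives to zero gives

$$a=\kappa\Sigma_1^{-1}\mu,\qquad b=\mathbb E[Rh]=\kappa m-\tau q-\mathrm{Cov}(h)\,b.$$

Together with $\kappa=\mathbb ER=1+t-s\kappa-m^\top b$, this is system (2). So $w_{P_*}=(\kappa\Sigma_1^{-1}\mu,b_*)$. For $T\equiv0$, the same system gives

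$$w_{\rm ERM}=\kappa_0(\Sigma_1^{-1}\mu,\theta_0),\qquad\kappa_0=(1+s+d^\top C_0^{-1}d)^{-1}>0.$$

**Step 2 (Test error).** At test time, $yw^\top x$ is Gaussian with mean $a^\top\mu$. Its variance is the penalty $a^\top\Sigma_1a+\|b\|^2$ in (3). Since $(\kappa,b_*)\ne0$ by (2),

$$\mathrm{Err}(w_{P_*})=\Phi\Big(\frac{-\kappa s}{\sqrt{\kappa^2s+\|b_*\|^2}}\Big),\qquad \mathrm{Err}(w_{\rm ERM})=\Phi\Big(\frac{-s}{\sqrt{s+\|\theta_0\|^2}}\Big). \tag{4}$$

The first number is smaller under $(\star)$ and larger under its strict reverse. This includes the case $\kappa\le0$, where it is at least $1/2$. Neither number depends on $n$.

**Step 3 (Finite samples and convergence).** Let $P$ be any pair of laws on the concept images and the zero vector, recorded by their masses on the concepts. Then $L_P(w)=w^\top H_Pw-2v_P^\top w+\text{const}$, where

$$H_P=\mathbb E(x+Tu)(x+Tu)^\top,\qquad v_P=\mathbb E[(1+T)y(x+Tu)].$$

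The noise gives $H_P\succeq\min(K_1,1)I$. Both $H_P$ and $v_P$ are bounded, because $\|\mu\|^2\le K_2s$.

The empirical versions $\hat H_P,\hat v_P$ depend on the data only through the proportions, means and second moments of the $2k$ clusters. Each of these has error $o_P(1)$ in norm. For proportions and means, this follows from Chebyshev's inequality and (A3). For second moments, we also use Vershynin (2012, Corollary 5.35): the singular values of an $n'\times p$ standard Gaussian matrix lie in $\sqrt{n'}\pm(\sqrt p+z)$ with probability at least $1-2e^{-z^2/2}$. Apply it to the whitened noise in each cluster with $z=n^{1/4}$.

The pair $P$ enters only through $\mathbb E[u\mid y]=P^{(-y)}$ and $\mathbb E[uu^\top\mid y]=\mathrm{diag}\,P^{(-y)}$. Hence, with probability $1-o(1)$, every $\hat H_P$ has spectrum in a fixed interval $[c_0,c_1]\subset(0,\infty)$. The minimizers $\hat w_P=\hat H_P^{-1}\hat v_P$ then satisfy

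$$\|\hat w_{P'}-w_P\|\le O(\|P'-P\|)+o_P(1),\quad\text{uniformly in }P,P'. \tag{5}$$

A gradient step of size $\alpha\le1/(2c_1)$ multiplies $w-\hat w_P$ by $I-2\alpha\hat H_P$, whose norm is at most $1-2\alpha c_0$. This proves exponential convergence.

**Step 4 (Discovery).** The vector $yM_{y,i}(0)$ is the sample mean of cluster $(y,i)$, so it is within $o_P(1)$ of $(y\mu,\gamma_y^{(i)})$. Since $y\mu$ does not depend on $i$, the causal sensitivities sum to $o_P(1)$. Each $j\in A_y$ is assigned to $y$ with probability $1-o(1)$, and its sensitivity tends to $\mathrm{Var}_i\,\gamma_{y,j}^{(i)}>K_0$. Thus $P(0)=P_*+o_P(1)$.

By (5), $\hat w_{\rm DISC}=w_{P_*}+o_P(1)$, and likewise $\hat w_{\rm ERM}=w_{\rm ERM}+o_P(1)$. The means and variances of their test scores therefore converge. Their errors tend in probability to the two numbers in (4), which Step 2 compared. ∎

## C. Proofs of the Corollaries

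*Proof of Corollary 1.* Define $\sigma$ by $\sigma_j=y$ for $j\in A_y$. Regularity makes $P_*^{(y)}$ uniform, so

$$q=\sigma/p_2,\qquad d=\nu q,\qquad\sigma^\top h=\|\gamma\|_1-T.$$

It also gives $\|\gamma\|_1\gamma=N\gamma$ and $\mathbb E[\|\gamma\|_1\mid y,u,T]=\nu$. Therefore

$$C\sigma=\sigma+(N-\nu)d+\tau q=(D+\tau)q.$$

In the same way $C_0\sigma=Dq$, so $\theta_0=(\nu/D)\sigma$. System (2) now has $b_*=\xi\sigma$, where

$$(1+s)\kappa+(\nu-t)\xi=1+t,\qquad(D+\tau)\xi=\kappa(\nu-t)-\tau. \tag{6}$$

Eliminating $\xi$ shows that $\kappa$ has the sign of $1+t+\tau(\nu-t)/(D+\tau)$, which exceeds $1$. Add $\eta$ times the first equation to the second, and use $\tau=\eta(1+t)$. The result is

$$\big(D+\eta(1+\nu)\big)\xi=\kappa(\nu-\rho).$$

This proves the formulas. Finally, $|\nu-\rho|\le\nu$ when $\rho\le2\nu$, and $\rho\to\infty$ as $s\to\infty$. ∎

*Proof of Corollary 2.* The proof of Theorem 1 applies with both sampling laws replaced by their average. Now $u$ is independent of $y$, so $q=0$. System (2) gives $\kappa>0$ and $b_*/\kappa=C^{-1}d$.

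A binary variable has variance at most $1/4$, so each spurious concept is drawn with probability greater than $2K_0/p_2$. Also, since $\beta_2\ge\beta_1$,

$$\mathbb ET^2=\frac{\beta_2(\beta_2+1)}{\beta_1(\beta_1+1)}\ge\frac{2p_2^2}{K_0}.$$

For a unit vector $v$, the standard deviation of $Ty\,v^\top u$ thus exceeds $2\sqrt{p_2}$. That of $y\,v^\top\gamma$ is at most $\sqrt{p_2}$. By the triangle inequality, $C\succ(1+p_2)I\succeq C_0$. Hence

$$\|C^{-1}d\|<\frac{\|d\|}{1+p_2}\le\|\theta_0\|,$$

which is $(\star)$. ∎

## D. Adaptive Sensitivities

*Proof of Theorem 2.* Put $r_{y,i}=1-a^\top\mu-yb^\top\gamma_y^{(i)}$. The population value of $M_{y,i}(w)$ is $yr_{y,i}\,(y\mu,\gamma_y^{(i)})-(\Sigma_1a,b)$. So the population sensitivities are

$$\mu_j^2\,\mathrm{Var}_i(r_{y,i})\ \text{ for causal }j,\qquad \mathrm{Var}_i\big(r_{y,i}\gamma_{y,j}^{(i)}\big)\ \text{ for spurious }j. \tag{7}$$

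On bounded sets of $w$, Step 3 and Cauchy–Schwarz show that $S^{(y)}(w)$ is uniformly within $o_P(1)$ of (7) in $\ell_1$. With probability $1-o(1)$, it is also $O(1)$-Lipschitz into $\ell_1$.

**(a) Convergence.** In this part, constants do not depend on $n,\beta_1,\beta_2$. For $\rho\le1$, each of $t$, $\tau$ and $\mathbb ET^2$ is $O(\rho)$.

We first show that at $w_{\rm ERM}$, some $j\in A_y$ has positive sensitivity. Suppose not. Every concept is absent from some environment, so $r_{y,i}\gamma_{y,j}^{(i)}=0$ for all $i$ and all $j\in A_y$. The equation $b=\mathbb E[Rh]$ then gives $b_j=0$ on $A_y$. But then $r_{y,i}=1-\kappa_0s>0$ for every $i$, which forces $\gamma_y^{(i)}=0$, a contradiction.

Hence there is a ball $B$ of constant radius about $\hat w_{\rm ERM}$ on which $P(w)$ is $O(1)$-Lipschitz. On $B$, the mass that $P^{(y)}(w)$ puts on $A_y$ is bounded below by a positive constant.

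Write the update as $F=F_0+\alpha G$, where $F_0$ is the ERM step. The map $F_0$ contracts by the factor $1-2\alpha c_0$ and fixes $\hat w_{\rm ERM}$. Every term of $G$ carries a factor $t$ or $\mathbb ET^2$. Thus $\|G(w)\|=O(\rho)(1+\|w\|)$ everywhere, and $G$ is $O(\rho)$-Lipschitz on $B$. For small $\rho$,

$$\|F(w)-\hat w_{\rm ERM}\|\le(1-\alpha c_0)\|w-\hat w_{\rm ERM}\|+O(\alpha\rho).$$

So the iterates enter $B$ at a geometric rate and stay there, and $F$ is a contraction on $B$. They converge exponentially fast to a point $\hat w=\hat w_{P(\hat w)}$.

**(a) Comparison.** By (7) and (A2), the largest causal entry of $P^{(y)}(\hat w)$ is $o_P(1)$. These entries sum to at most one, so their Euclidean norm is $o_P(1)$. Move their mass to the zero vector and call the result $P$. Then (5) gives $\hat w=w_P+o_P(1)$, and Steps 1 and 2 hold with $P$ in place of $P_*$.

For this $P$, we have $C=C_0+O(\rho)$ and $\kappa=\kappa_0+O(\rho)>0$. By (2), $\theta=b_*/\kappa$ satisfies $\theta-\theta_0=O(\rho)$ and

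$$C_0(\theta-\theta_0)=-(t+\tau/\kappa)q-(C-C_0)\theta_0+O(\rho^2).$$

For a regular design, Appendix C shows that $\sigma$ is an eigenvector of $C_0$ and that $\theta_0$ is a positive multiple of $\sigma$. Take the inner product with $\sigma$ and use three facts:

- $t+\tau/\kappa$ is at least a constant multiple of $\rho$.
- $\sigma^\top q$, the average spurious mass of $P$, is at least a positive constant.
- $\sigma^\top(C-C_0)\sigma=\mathrm{Var}(T\|u\|_1)\ge0$, since $\|\gamma\|_1$ is uncorrelated with $T\|u\|_1$.

We obtain $\|\theta\|^2\le\|\theta_0\|^2-c\rho+O(\rho^2)$ for a constant $c>0$, uniformly in $P$. For small fixed $\rho$, Equation (4) gives the comparison.

**(b)** Let $\Lambda^2=\mathbb E(1+T)^2$. Take $\Sigma_1=I$, $\sqrt s=1/(4\Lambda)$ and $\mu=\sqrt{s/p_1}\,(1,\dots,1)$. Give each class one spurious concept, present in exactly one of its $k$ environments. Here $k$ is large and fixed. Implied constants do not depend on $k$, and the bounds below hold up to $o_P(1)$.

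Suppose the iterates converge to $\hat w=(\hat a,\hat b)$ with error at most ERM's. Then $\hat w=\hat w_P$ for any limit point $P$ of the sampling laws. The noise contributes $\|w\|^2$ to $L_P(w)$, so

$$\|w_P\|^2\le L_P(w_P)\le L_P(0)=\Lambda^2.$$

Thus $\|\hat w\|\le\Lambda$ and $|\hat a^\top\mu|\le1/4$. By Step 2, the assumed error bound gives

$$\frac{\sqrt s\,\|\hat a\|}{\|\hat w\|}\ge\frac{\hat a^\top\mu}{\|\hat w\|}\ge\frac{s}{\sqrt{s+\|\theta_0\|^2}}.$$

Since $\|\theta_0\|\le1/k$, it follows that $\|\hat b\|=O(1/k)$. Hence every $r_{y,i}\ge1/2$.

Put $V=(k-1)/k^2$. By (7), each class's own concept has sensitivity at least $V/4$, while the causal sensitivities sum to at most $s\|\hat b\|^2V$. So $P(\cdot)$ is continuous at $\hat w$, and $P=P(\hat w)=P_*+O(1/k)$. Equation (5) now gives $\|b_*\|=O(1/k)$.

However, (6) with $\kappa>0$, $\nu=1/k\le t$ and $D\le3$ gives $\|b_*\|\ge\tau/(3+\tau)$. This is a contradiction for large $k$. ∎
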